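# A Short Proof of Worst-Case Optimal Bidding in Core-Selecting Auctions

Claude

*Autonomous unpublished manuscript*

We consider a bidder in a core-selecting combinatorial auction who knows only a set containing her rivals' bids. Nguyen, Pekeč, and Xu identified worst-case optimal policies for single-minded bidders and for two classes of double-minded bidders. We give a shorter, self-contained proof of their results, based on the fact that a winner pays at least her VCG price and at most her bid. For every valuation and every nonempty uncertainty set, this fact shows that the maximin payoff is the infimum of the VCG payoff over the set. With favorable tie-breaking, shading every bundle by that amount attains it. A single verification then covers their policies for bidders with a fixed truthful bundle. Their three-bidder, two-item result follows for every bidder-optimal core-selecting rule, with no projection onto the core and no division into parameter regimes.

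*Key words*: core-selecting auctions, robust optimization, minimax equality, truncation strategies

## 1. Introduction

Spectrum licenses and other complementary goods are often sold in core-selecting auctions. Truthful reporting need not be optimal in these auctions, and a participant may have no credible probability model of her competitors. One response is to list the rival bids she considers possible and choose the bid with the best guaranteed payoff.

Nguyen, Pekeč, and Xu (hereafter NPX) take this approach. Their main result, stated as their Propositions 5–7, gives an optimal policy and its worst-case payoff in three settings:

1. a single-minded bidder whose value exceeds her largest possible VCG price;
2. a double-minded bidder whose truthful bid always wins the same bundle;
3. a double-minded bidder whose truthful bid may win one item or two, in a market with three bidders, two identical items, and box uncertainty.

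In each setting, ties are broken in favor of a specified bundle.

Their proof starts from a perfect-information best response, for which they verify that the VCG outcome lies in the core. It then treats the three settings separately. The third requires the Euclidean projection of the VCG payments onto the core, a lemma on the shapes of two piecewise linear functions, a comparison of those functions in three parameter regimes, and the solution of the min-max problem.

This paper proves the same statements, for the same policies, without the perfect-information construction or any of those four steps. One core constraint shows that no bid earns more than the VCG payoff. Individual rationality shows that a winner keeps at least the amount by which she shaded her bid. These two bounds determine the maximin payoff for an arbitrary valuation (Proposition 1). They also settle the first two settings together (Proposition 2). The third setting needs one further observation: under a bidder-optimal rule, the bidder's payment cannot be lowered on its own without leaving the core (Proposition 3).

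We also reprove NPX's comparison with truthful bidding, which concerns a single-minded bidder in the three-bidder market under the nearest-VCG rule (Proposition 4). Their results on position auctions are independent of the above and are not treated here.

Section 1.1 discusses earlier work, and Section 2 sets up the model. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix, and none relies on an outside result.

### 1.1. Related literature

**Robust bidding.** The problem, the policy in Proposition 2, and the use of the minimax inequality to certify optimality are due to NPX; see also the earlier working paper of Nguyen and Pekeč. Our check that this policy wins its target bundle is a condensed form of theirs. Kasberger and Schlag (2024) study a bidder who minimizes worst-case loss in first-price auctions.

**Truncation strategies.** Shading all bundles by a common amount goes back to Bernheim and Whinston (1986) and was used in package auctions by Ausubel and Milgrom (2002). Day and Milgrom (2008) showed that, when rivals' bids are known and ties are favorable, shading by the VCG payoff is a best response in every core-selecting auction. Proposition 1 adapts their argument. What we add is that one truncation serves for an entire uncertainty set. To our knowledge, the resulting minimax equality for arbitrary valuations has not been stated before.

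**Core-selecting auctions.** The facts in Lemma 1 are standard. Beck and Ott (2014) study the class of auctions whose payments lie between opportunity cost and bid. Bosshard and Seuken (2020) treat VCG prices as winning thresholds. They also note that the gap between two nested bids determines which of them wins, as in our Lemma 2. The equal-split form of nearest-VCG payments, which we use only for Proposition 4, is familiar from Goeree and Lien (2016), Ausubel and Baranov (2020), and NPX.

## 2. Model

A finite set $M$ of items is offered to a finite set $N$ of bidders. A bid of bidder $j$ is a function $b_j:2^M\to\mathbb R_+$ with $b_j(\emptyset)=0$. We study bidder 1, whose valuation $v$ is a function of the same kind. If she receives $T$ and pays $p_1$, her payoff is $\pi_1=v(T)-p_1$. We write $b_{-1}$ for her rivals' bids, $z^+$ for $\max(z,0)$, and $\mathbb 1_E$ for the indicator of a condition $E$.

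**Core-selecting combinatorial auctions.** Let $w_b(C,S)$ be the largest total bid obtainable by giving disjoint, possibly empty, subsets of $S$ to the bidders in $C$. The auctioneer chooses an allocation $(S_j)_{j\in N}$ attaining $w_b(N,M)$. We say that *ties favor* a bundle, or a family of bundles, if bidder 1 receives such a bundle whenever some optimal allocation gives her one.

A payment rule is *core-selecting* if it always satisfies

$$
p_j\le b_j(S_j)\quad (j\in N),\qquad 
\sum_{j\in N\setminus C}p_j\ \ge\ w_b(C,M)-\sum_{j\in C}b_j(S_j)\quad (C\subseteq N). \tag{1}
$$

Taking $C=N\setminus j$ gives $p_j\ge0$, so a bidder who receives nothing pays nothing.

The rule is *bidder-optimal* if it minimizes $\sum_j p_j$ subject to (1). The quadratic rules of Day and Cramton (2012), which NPX use, choose among these minimizers the one closest to a reference vector in Euclidean distance. For the *nearest-VCG rule*, the reference vector has entries $w_b(N\setminus j,M)-w_b(N\setminus j,M\setminus S_j)$.

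Bidder 1's *VCG price* for a bundle $S$ and her *VCG payoff* are

$$
q(S)=w_b(N\setminus1,M)-w_b(N\setminus1,M\setminus S),\qquad 
V(b_{-1})=\max_{S\subseteq M}\big(v(S)-q(S)\big). \tag{2}
$$

The function $q$ depends only on $b_{-1}$. It is nonnegative and nondecreasing in $S$, and $q(\emptyset)=0$.

**Robust optimization formulation.** The rivals' bids lie in a nonempty set $U_{-1}$, which need not be convex or compact. Put

$$
\pi_1^{MAXMIN}=\sup_{b_1}\inf_{b_{-1}\in U_{-1}}\pi_1,\qquad
\pi_1^{MINMAX}=\inf_{b_{-1}\in U_{-1}}\sup_{b_1}\pi_1,\qquad
\pi^*=\inf_{b_{-1}\in U_{-1}}V(b_{-1}).
$$

Note that $0\le\pi^*<\infty$. A bid is *robust* if its worst-case payoff equals $\pi_1^{MAXMIN}$.

## 3. Robust Bidding Policies in Core-Selecting Auctions

### 3.1. Bidder with an arbitrary valuation

We begin with the two bounds on which the paper rests.

**Lemma 1.** *Fix all bids. The bundles that bidder 1 receives in optimal allocations are exactly the maximizers of $b_1(S)-q(S)$. If she receives $T$ under a core-selecting rule, then*

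$$
v(T)-b_1(T)\ \le\ \pi_1\ \le\ V(b_{-1}). \tag{3}
$$

By the right-hand inequality, no bid guarantees more than $\pi^*$. The left-hand inequality suggests how to reach $\pi^*$: shade every bundle by that amount, so that it does not matter which one is won.

**Proposition 1.** *For every valuation, nonempty uncertainty set, core-selecting rule, and tie-breaking rule,*

$$
\pi_1^{MAXMIN}=\pi_1^{MINMAX}=\pi^*.
$$

*If ties favor the family $\{S:v(S)\ge\pi^*\}$, then the bid $b_1(S)=(v(S)-\pi^*)^+$ is robust.*

This gives the minimax equality in all three settings of NPX. We next show that their particular policies are robust.

### 3.2. Bidder with a fixed truthful bundle

**Proposition 2.** *Suppose that a nonempty bundle $A$ maximizes $v-q$ at every $b_{-1}\in U_{-1}$, and that ties favor $A$. Let*

$$
\bar p=\sup_{b_{-1}\in U_{-1}}q(A),\qquad \mu=\inf_{b_{-1}\in U_{-1}}w_b(N\setminus1,M\setminus A).
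$$

*Under every core-selecting rule, the bid*

$$
b_1^{RO}(S)=\bar p\,\mathbb 1_{S\supseteq A}+\mu\,\mathbb 1_{S=M} \tag{4}
$$

*is robust, and $\pi_1^{MAXMIN}=v(A)-\bar p$.*

**Remark 1.** A single-minded bidder has $v(S)=a\mathbb 1_{S\supseteq A}$. If $a>\bar p$, then $v-q$ is positive at $A$, no larger at supersets of $A$, and nonpositive elsewhere. Proposition 2 therefore gives NPX's Proposition 5.

If truthful bidding wins $A$ throughout $U_{-1}$, then $A$ maximizes $v-q$ by Lemma 1. This gives both parts of their Proposition 6 and its extension to chains of bundles in their Remark 6.

### 3.3. Double-minded bidder without a fixed truthful bundle

**LG\L\G valuation structure.** There are two identical items and three bidders, with the values and bids shown in Table 1. Here $a'\ge a>0$, and bidder 1 chooses $(x,y)$.

**Table 1.** Values and bids in the three-bidder market

| Number of items | $v$ | $b_1$ | $b_2$ | $b_3$ |
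|---|---|---|---|---|
| 1 | $a$ | $x$ | $\beta$ | $0$ |
| 2 | $a'$ | $y$ | $\beta$ | $\gamma$ |

The pair $(\beta,\gamma)$ ranges over $U_{-1}=[\beta_L,\beta_H]\times[\gamma_L,\gamma_H]$, where $\beta_L,\gamma_L>0$. Bidder 1's VCG prices are $(\gamma-\beta)^+$ for one item and $\max(\beta,\gamma)$ for two. The largest one-item price is $\bar p=(\gamma_H-\beta_L)^+$.

**Lemma 2.** *In this market, suppose that the rule is bidder-optimal and ties favor one item. Let bidder 1 bid $(x,x+t)$ with $x\ge\bar p$ and $t\ge0$.*

1. *If $\beta<t$, she wins both items and pays $\max(\beta,\gamma)$.*
2. *If $\beta\ge t$, she wins one item and pays at most $(\gamma-t)^+$, with equality when $\beta=t$.*

Fix $x\ge\bar p$. For $k=1,2$, let $\pi_1^{WO,k}(y)$ be the infimum of her payoff over the profiles at which $(x,y)$ wins $k$ items. Both outcomes occur precisely when $y\in(x+\beta_L,\,x+\beta_H]$, and we consider the two functions on that interval.

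**Proposition 3.** *In this market, suppose that the rule is bidder-optimal, ties favor one item, $a>\bar p$, and $a'-a\in(\beta_L,\beta_H]$. For every $x\ge\bar p$, the unique solution of $\pi_1^{WO,1}(y)=\pi_1^{WO,2}(y)$ is*

$$
y^*=x+a'-a.
$$

*The bid $(x,y^*)$ is robust, and $\pi_1^{MAXMIN}=\min(a,\,a'-\gamma_H)$.*

**Remark 2.** The choice $x=\bar p$ is NPX's Proposition 7, with $y^*$ now in closed form. The choice $x=a$ shows that truthful bidding is robust, as in their Remark 7. That remark also covers $a'-a>\beta_H$. In that case, Lemma 2 shows that the truthful bid always wins both items at their VCG price, so it earns $V$ at every profile.

**Example 1.** Let $a=10$, $a'=20$, and $U_{-1}=[7,13]^2$, so that $\pi^*=7$. With the tie-breaking of Proposition 1, the bid $(3,13)$ is robust under every core-selecting rule. With that of Proposition 3, NPX's bid $(6,16)$ is robust under every bidder-optimal rule. Under pay-as-bid pricing, which is core-selecting, $(6,16)$ earns only $4$. Hence Proposition 3 does not extend to all core-selecting rules. $\square$

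**Remark 3.** NPX set aside double-minded bidders with $a\le\bar p$ on the ground that their maximin payoff is zero. It can in fact be positive. If $a=1$, $a'=10$, and $U_{-1}=\{(1,5)\}$, then $\bar p=4$ and $\pi^*=5$. Their propositions are unaffected, and Proposition 1 covers the omitted case.

### 3.4. Comparison with truthful bidding

**L\L\G valuation structure.** Now let $a'=a$ in Table 1. With identical items, policy (4) takes the form $(x,y)=(\bar p,\,\bar p+\beta_L)$. The following is NPX's Remark 3.

**Proposition 4.** *In this market, suppose that $a'=a>\bar p$ and ties favor one item. Under the nearest-VCG rule, the bid $(\bar p,\,\bar p+\beta_L)$ earns strictly more than the truthful bid $(a,a)$ at every profile in $U_{-1}$.*

## 4. Concluding Remarks

The minimax equality in core-selecting auctions does not depend on the bidder having simple preferences. It holds because the allocation maximizes total bids and each payment lies between the VCG price and the bid. With favorable tie-breaking, finding a robust bid therefore reduces to computing the single number $\pi^*$, although that computation may be hard in large markets.

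Robust bids are generally not unique, and they can perform differently away from the worst case. Choosing among them requires finer information about the payment rule than the two bounds in Lemma 1.

## References

Ausubel LM, Baranov O (2020) Core-selecting auctions with incomplete information. *International Journal of Game Theory* 49(1):251–273.

Ausubel LM, Milgrom P (2002) Ascending auctions with package bidding. *Frontiers of Theoretical Economics* 1(1), Article 1.

Beck M, Ott M (2014) Nash equilibria of sealed-bid combinatorial auctions. Working paper, Stanford University and RWTH Aachen University.

Bernheim BD, Whinston MD (1986) Menu auctions, resource allocation, and economic influence. *Quarterly Journal of Economics* 101(1):1–31.

Bosshard V, Seuken S (2020) The cost of simple bidding in combinatorial auctions. arXiv:2011.12237.

Day R, Cramton P (2012) Quadratic core-selecting payment rules for combinatorial auctions. *Operations Research* 60(3):588–603.

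Day R, Milgrom P (2008) Core-selecting package auctions. *International Journal of Game Theory* 36(3–4):393–407.

Goeree JK, Lien Y (2016) On the impossibility of core-selecting auctions. *Theoretical Economics* 11(1):41–52.

Kasberger B, Schlag KH (2024) Robust bidding in first-price auctions: How to bid without knowing what others are doing. *Management Science* 70(7):4219–4235.

Nguyen V, Pekeč S. Robust bidding policies. Working paper, Duke University.

Nguyen V, Pekeč S, Xu C. Beyond truthful reporting: Robust strategies for worst-case payoff maximization in large markets. *Information Systems Research*, doi:10.1287/isre.2025.2127. Statement numbers and descriptions of proofs refer to the manuscript version.

## Appendix: Proofs

### A.1. Lemma 1

The best total bid among allocations that give $S$ to bidder 1 is

$$
b_1(S)+w_b(N\setminus1,M\setminus S)=b_1(S)-q(S)+w_b(N\setminus1,M).
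$$

The last term does not depend on $S$, which proves the first claim. By (1) with $C=N\setminus1$,

$$
b_1(T)\ \ge\ p_1\ \ge\ w_b(N\setminus1,M)-\sum_{j\ne1}b_j(S_j)\ \ge\ q(T),
$$

where the last step holds because the rivals' bundles lie in $M\setminus T$. Subtracting from $v(T)$ and using $v(T)-q(T)\le V(b_{-1})$ gives (3). $\square$

### A.2. Proposition 1

A sup-inf never exceeds the corresponding inf-sup, so (3) gives $\pi_1^{MAXMIN}\le\pi_1^{MINMAX}\le\pi^*$.

For $0\le\lambda\le\pi^*$, let $b_1=(v-\lambda)^+$ and $F=\{S:v(S)\ge\lambda\}$. By (3), winning any bundle in $F$ earns at least $\lambda$.

At any profile in $U_{-1}$, a bundle $S$ attaining $V$ has $v(S)\ge\pi^*+q(S)$. Hence $S\in F$ and $b_1(S)-q(S)\ge\pi^*-\lambda$. Outside $F$ we have $b_1-q=-q\le0$. By Lemma 1, bidder 1 wins a bundle in $F$ if $\lambda<\pi^*$ or if ties favor $F$.

Letting $\lambda\uparrow\pi^*$ proves the equality. (If $\pi^*=0$, take $\lambda=0$, for which $F$ contains every bundle.) Taking $\lambda=\pi^*$ proves the second claim. $\square$

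### A.3. Proposition 2

Since $V=v(A)-q(A)\ge0$ throughout $U_{-1}$, the number $\bar p$ is finite and $\pi^*=v(A)-\bar p$.

At $A$, the function $b_1^{RO}-q$ equals $\bar p-q(A)\ge0$. At a bundle not containing $A$, it is nonpositive. Passing from $A$ to a superset $S$ raises the bid by at most $\mu\mathbb 1_{S=M}$. It raises $q$ by at least that much, because $q$ is nondecreasing and $q(M)-q(A)=w_b(N\setminus1,M\setminus A)\ge\mu$.

Thus $A$ maximizes $b_1^{RO}-q$, and bidder 1 wins it. By (3), she earns at least $v(A)-\bar p=\pi^*$, and no bid guarantees more. $\square$

### A.4. Lemma 2

Giving bidder 1 zero, one, or two items yields the best totals $\max(\beta,\gamma)$, $x+\beta$, and $x+t$, respectively. Since $x\ge\bar p$, the second is at least the first. She therefore wins both items if $\beta<t$ and one item otherwise.

If she wins both, her rivals pay nothing, and the least $p_1$ allowed by (1) is $w_b(\{2,3\},M)=\max(\beta,\gamma)$.

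If she wins one, bidder 2 wins the other, $p_3=0$, and (1) reads

$$
(\gamma-\beta)^+\le p_1\le x,\qquad \max(t,\gamma-x)\le p_2\le\beta,\qquad p_1+p_2\ge\gamma. \tag{5}
$$

The three lower bounds come from $C=\{2,3\}$, $\{1,3\}$, and $\{3\}$, and they imply the constraints of the other coalitions. A bidder-optimal rule makes $p_1$ as small as (5) allows given $p_2$. Since $p_2\le\beta$, this means $p_1=(\gamma-p_2)^+$. The claim now follows from $t\le p_2\le\beta$. $\square$

### A.5. Proposition 3

Let $d=a'-a$. For $t\in(\beta_L,\beta_H]$, Lemma 2 gives

$$
\begin{aligned}
\pi_1^{WO,1}(x+t)&=a-(\gamma_H-t)^+=a+t-\max(t,\gamma_H),\\
\pi_1^{WO,2}(x+t)&=a'-\max(t,\gamma_H).
\end{aligned}
$$

These agree exactly when $t=d$. The bid $(x,x+d)$ therefore guarantees their common value $g=\min(a,a'-\gamma_H)$, and $g=a-(\gamma_H-d)^+\ge a-\bar p>0$.

At the profile $(\beta,\gamma)=(d,\gamma_H)\in U_{-1}$, the two displayed expressions with $t=d$ are also the values of $v-q$ for one and two items. Hence $V=g$ there, and by (3) no bid guarantees more than $g$. $\square$

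### A.6. Proposition 4

Both bids have $x\ge\bar p$ and $0\le t\le\beta_L$, where $t=y-x$. Each therefore wins one item, and the core is (5). The winners' VCG payments are the lower bounds $r_1=(\gamma-\beta)^+$ and $r_2=\max(t,\gamma-x)$.

Ignore for a moment the upper bounds in (5). The minimum-revenue point closest to $(r_1,r_2)$ splits any shortfall equally:

$$
p_i=r_i+\tfrac12(\gamma-r_1-r_2)^+=r_i+\tfrac12\big(\min(\beta,\gamma)-r_2\big)^+,\qquad i=1,2.
$$

This point satisfies $p_1\le\max(r_1,\gamma-r_2)\le x$ and $p_2\le\max(r_2,\gamma-r_1)\le\beta$, so it is the nearest-VCG payment.

The number $r_1$ is the same under both bids. Under the robust bid, $r_2\ge\beta_L$. Under the truthful bid, $r_2=(\gamma-a)^+<\min(\beta_L,\gamma)$, because $a>\bar p$ and $\beta_L,\gamma>0$. The truthful bid thus has a positive shortfall, which the robust bid strictly reduces. $\square$
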